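\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Fr}{\mathrm{F}}
\newcommand{\GG}{{\mathcal G}[A\vec{x}=\vec{b}]}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}

\title{On the Path-Width of Integer Linear Programs\\ with Few Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Enea, Habermehl, Inverso and Parlato represent the non-negative integer solutions of a system $A\vec{x}=\vec{b}$ by graphs, and prove that each solution has a graph of path-width at most $2n$, where $n$ is the number of variables. We show that the dependence on $n$ can be removed. Each solution has a graph of path-width $O(r\log(r+1))$, where $r$ is the rank of $A$, regardless of the number of variables and of the sizes of the coefficients and of the solution. This is optimal up to the logarithmic factor. We also lower the bound $2n$ to $n$, which is optimal for every $n$.
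\end{abstract}

\section{Introduction}

Graphs are a convenient way to describe the behaviours of infinite-state systems. The nested words of Alur and Madhusudan~\cite{AM} play this role for pushdown automata. Madhusudan and Parlato~\cite{MP} observed that many decidable classes of automata with stacks and queues have behaviour graphs that are logically definable and of bounded tree-width. Their decidability then follows from a theorem of Seese~\cite{Seese}.

Enea, Habermehl, Inverso and Parlato~\cite{EHIP} carried this idea over to \emph{integer linear programming} (ILP). They write a non-negative integer solution of $A\vec{x}=\vec{b}$ in unary, with one vertex for each unit of each variable and one for $\vec{b}$. For each constraint, edges match the positive contributions of the vertices with the negative ones. Their main theorem says that, for each solution, the matchings can be chosen so that the graph has path-width at most $2n$, where $n$ is the number of variables.

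In this paper, we show that the width can be bounded in terms of the constraints alone. Let $r$ be the rank of $A$, so that $r$ is at most $n$ and at most the number $m$ of constraints.

Our {\bf first contribution} is a reduction to a scheduling problem. Vectors with sum zero must be consumed in fractional steps, each with sum zero, so that few vectors are started but unfinished at any time. Two short arguments then give path-width at most $n$ and at most $r(r+1)$.

The {\bf second contribution}, and the main one, is that every solution has a graph of path-width
\[
O(r\log(r+1)).
\]
The implied constant is absolute, and nothing is assumed about $n$, the coefficients, or the size of the solution.

The {\bf last contribution} is a family of instances with $m=n=r$ whose only graph has path-width $n$. Thus the bound $n$ is exact, and the bound in terms of $r$, or of $m$, is within a logarithmic factor of the truth.

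\head{Organization of the paper.} Sec.~\ref{sec:prelim} recalls the graph representation. Sec.~\ref{sec:schedules} introduces schedules and proves the two elementary bounds. Sec.~\ref{sec:tools} contains two lemmas on vectors, which Sec.~\ref{sec:main} combines into the main theorem. Sec.~\ref{sec:concl} discusses what remains open.

\head{Related Work.}
The bound $2n$ appears in both the 2014 and the 2017 version of~\cite{EHIP}, and we know of no later improvement. The proof there already introduces the vertices of different variables at proportional rates. Our Lemma~\ref{lem:n} is a continuous form of that idea.

Schedules are related to the Steinitz lemma~\cite{GS}, which Eisenbrand and Weismantel~\cite{EW} applied to programs with few constraints. That lemma bounds the norms of partial sums, so the width bound it gives directly grows with the coefficients.

We borrow several techniques. Rounding to a vertex of a polytope is classical~\cite{BF,GS}, and our normalisation of vectors is that of Lewis~\cite{Lewis}. Repeated reweighting by partial colourings is used for sparsification by Reis and Rothvoss~\cite{RR20,RR26}. Finding a good direction by bounding the trace of a Hessian is a known device in discrepancy theory~\cite{PV,LWZ}. Selecting vectors one at a time through expected determinants follows derandomised volume sampling~\cite{DR}; see also the mixed characteristic polynomials of~\cite{MSS}. Unlike in sparsification, we must keep both halves of every split, balance them exactly, and control the vectors that they share.

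\section{Preliminaries}\label{sec:prelim}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_\Fr$ for the operator and Frobenius norms, and $\preceq$ for the positive semidefinite order. Logarithms are natural.

\head{Path-width of graphs:} A \emph{path-decomposition} of a graph is a sequence of vertex sets, called bags, such that each vertex occurs in a non-empty interval of bags and the two ends of each edge share a bag. Its width is the maximum bag size minus one. The \emph{path-width} is the minimum width of a path-decomposition. The complete graph $K_{n+1}$ has path-width $n$.

\head{ILP solutions and their graphs:} An \emph{ILP instance} is a system $A\vec{x}=\vec{b}$ with $A\in\mathbb{Z}^{m\times n}$ and $\vec{b}\in\mathbb{Z}^m$. A \emph{solution} is a vector $\vec{s}$ of non-negative integers with $A\vec{s}=\vec{b}$. Given $\vec{s}$, take $s_i$ vertices labelled $i$ for $1\le i\le n$, and one vertex labelled $0$. Attach to each vertex $v$ a vector $a_v$, namely the $i$-th column of $A$ if the label is $i\geq1$, and $-\vec{b}$ if it is $0$. Then $\sum_v a_v=0$.

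As in~\cite{EHIP}, a multigraph on these vertices, with edge labels $1,\dots,m$, \emph{represents} $\vec{s}$ if the following holds for each $j$. Every vertex $v$ is incident with exactly $|(a_v)_j|$ edges labelled $j$, and each such edge joins vertices whose $j$-th coordinates have opposite signs. The class of all graphs representing solutions is $\GG$.

\head{Rounding:} A coordinate of a point in a box is \emph{fractional} if it lies strictly inside its range. Every vertex of the intersection of a box with $k$ hyperplanes has at most $k$ fractional coordinates. To \emph{round} a point while preserving $k$ linear forms means to pass to such a vertex.

\section{Schedules for ILP solutions}\label{sec:schedules}

Suppose that fractions of a few vertices cancel in all constraints at once. Then these fractions can be matched among themselves, within a single bag. A vertex has to stay in the bags only until all of it has been used. The next definition captures this.

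\begin{definition}
A \emph{family} is a finite collection $(a_v)_{v\in V}$ of real vectors with sum zero. Its \emph{rank} is the dimension of its span. A \emph{schedule} is a finite sequence of \emph{steps} $\nu^1,\nu^2,\ldots\in\R_{\ge0}^V$ such that $\sum_v\nu^t_va_v=0$ for all $t$ and $\sum_t\nu^t_v=1$ for all $v$. An index $v$ is \emph{open} from the first to the last step with $\nu_v^t>0$, inclusive. The \emph{width} of the schedule is the largest number of indices open at one step.
\end{definition}

\begin{example}
The solution $(2,3)$ of $3x_1-x_2=3$ has the family $3,3,-1,-1,-1,-3$. A possible first step uses two thirds of a $3$, one $-1$ entirely, and one third of the $-3$.
\end{example}

The family of a solution has rank at most that of $A$, since $\vec{b}=A\vec{s}$.

\begin{proposition}\label{prop:graph}
If the family of a solution $\vec{s}$ has a schedule of width $w$, then $\vec{s}$ is represented by a graph of path-width at most $w-1$.
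\end{proposition}
\begin{proof}
Fix a constraint $j$, and let $c_v=(a_v)_j$. For each step put $\sigma_t=\sum_{c_u>0}\nu^t_uc_u=\sum_{c_v<0}\nu^t_v|c_v|$. For $c_u>0>c_v$ put
\[
f_{uv}=\sum_{t:\,\sigma_t>0}\frac{\nu^t_uc_u\cdot\nu^t_v|c_v|}{\sigma_t}.
\]
This is a bipartite flow with total $|c_v|$ at each vertex $v$. By integrality of flows, there is an integer flow with the same totals whose support is contained in that of $f$. Use its values as the multiplicities of the edges labelled $j$. Every edge joins two vertices used in a common step. Hence the sets of open vertices form a path-decomposition.
\end{proof}

\begin{lemma}\label{lem:n}
The family of a solution of an instance with $n$ variables has a schedule of width at most $n+1$.
\end{lemma}
\begin{proof}
Put $s_0=1$. Assign to the $k$-th vertex labelled $i$ the interval $((k-1)/s_i,k/s_i)$. The endpoints divide $(0,1)$ into elementary intervals, which we take from left to right. For an elementary interval of length $\ell$, and each $i$ with $s_i>0$, use the fraction $s_i\ell$ of the vertex labelled $i$ whose interval contains it. The step sums to $\ell(A\vec{s}-\vec{b})=0$. Each vertex is used up in consecutive steps, and at most one vertex per label is open.
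\end{proof}

\begin{lemma}\label{lem:quad}
A family of rank at most $r$ has a schedule of width at most $r^2+r+1$.
\end{lemma}
\begin{proof}
We use induction on $r$. For $r=0$, use the vectors one at a time. For $r\ge1$ we work in rounds. Before each round, the vector $\mu\in[0,1]^V$ of unused fractions satisfies $\sum_v\mu_va_v=0$ and has at most $r$ fractional coordinates. Let $F$ be the set of these coordinates, or a single index with $\mu_v=1$ if there are none. The round will finish $F$.

Put $h=\sum_{v\in F}\mu_va_v$. If $h=0$, one step suffices. Otherwise let $U=\{v\notin F:\mu_v=1\}$. The polytope $\{\lambda\in[0,1]^U:\sum_v\lambda_va_v=-h\}$ contains the all-ones vector. Choose a vertex $\lambda$ minimising $\sum_v\lambda_v$. It has at most $r$ fractional coordinates.

Modulo $h$, the vectors $\lambda_va_v$ with $\lambda_v>0$ form a family of rank at most $r-1$. Its schedule gives a decomposition $\lambda=\sum_t\lambda^t$ with $\lambda^t\geq0$, $\sum_v\lambda_v^ta_v=-c_th$ and $\sum_tc_t=1$. If some $c_t$ were negative, then $(\lambda-\lambda^t)/(1-c_t)$ would contradict minimality. So we may use the steps $\lambda^t+c_t\mu|_F$. An index open during these steps is in $F$, is fractional in $\lambda$, or is open in the inductive schedule. There are at most $2r+(r^2-r+1)$ such indices.
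\end{proof}

\section{Splitting and anchoring}\label{sec:tools}

To improve Lemma~\ref{lem:quad}, we will repeatedly split a family into an earlier and a later half. A vector shared by the halves may stay open for a long time, and we call it a \emph{hub}. Plain rounding creates about $r$ hubs in every split. However, existing hubs can be divided unevenly at no cost, and this can absorb rounding errors. The following potential accounts for the saving. Fix $\alpha=1/1200$ and $\beta=10^{-7}$.

\begin{definition}
A \emph{configuration} $Z$ consists of non-zero vectors $z_v$ spanning $\R^r$, indexed by the disjoint union of a finite set $H$ of \emph{hubs} and a finite set $Y$. Its \emph{potential} is
\[
\Psi(Z)=\max_{y_v\in\R^r,\ |y_v|\le1}\Big(\log\Big|\det\sum_{v\in H\cup Y}z_vy_v^T\Big|-\beta\sum_{v\in Y}|y_v|^2\Big)-\beta|H|.
\]
A \emph{split} is a vector $\theta\in[-\frac12,\frac12]^H\times[-1,1]^Y$. Its \emph{halves} $Z^\pm$ have vectors $(1\pm\theta_v)z_v$, hubs $\{v:|\theta_v|<1\}$, and remaining indices $Y^\pm=\{v:\theta_v=\pm1\}$.
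\end{definition}

Adding an index to $Y$ does not decrease $\Psi$, since we may take $y_v=0$. Moving an index from $Y$ to $H$ and halving its vector decreases $\Psi$ by at most $\log2+\beta<1$. Indeed, the determinant is affine in $y_v$, so one of the choices $\pm y_v$ retains half of its absolute value.

\begin{lemma}[{\sc Splitting}]\label{lem:split}
Given a configuration $Z$, three linear forms on $\R^{H\cup Y}$, and $K$ linear forms on $\R^Y$, there is a split $\theta$ such that:
\begin{enumerate}
\item[(a)] $\sum_v\theta_vz_v=0$, and the three forms vanish at $\theta$;
\item[(b)] the $K$ forms vanish at some $\theta^0\in[-1,1]^Y$ with $\theta_v=\theta^0_v\in\{-1,1\}$ for all but $K+O(r^2)$ indices $v\in Y$;
\item[(c)] $\Psi(Z^+)\ge\Psi(Z)-1$ and $\Psi(Z^-)\ge\Psi(Z)-1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $(y_v)$ attain the maximum. An invertible linear map applied to all $z_v$ shifts all potentials equally, so assume $\sum_vz_vy_v^T=I$. The gradient of the logarithmic term with respect to $y_v$ is then $z_v$. Optimality gives $y_v=z_v/|z_v|$ on $H$, and $y_v=z_v/\max(|z_v|,2\beta)$ on $Y$. Thus the matrices $X_v=z_vy_v^T$ are positive semidefinite of rank one, and their traces $\omega_v$ sum to $r$.

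Move to $H$ the at most $r/(2\beta)$ indices of $Y$ with $|z_v|\ge2\beta$. This leaves the value at $(y_v)$ unchanged. A split of the new configuration is a split of the old one, with the same halves. Now $|z_v|^2=2\beta\omega_v$ and $\beta|y_v|^2=\omega_v/2$ on $Y$. With $\tau=\sum_Y\omega_v$, the original potential equals
\begin{equation}\label{eq:psi}
\Psi(Z)=-\tau/2-\beta|H|.
\end{equation}

\head{Choice of the split.}
Let $\Pi$ be the polytope of splits satisfying (a) and $\sum_H\omega_v\theta_v=\sum_Y\omega_v\theta_v=0$. Starting from $0$, round the coordinates in $Y$ while preserving these equations, the $K$ forms, and $\sum_v\theta_vX_v=0$. The result $\theta^0$ has at most $K+r^2+r+5$ fractional coordinates in $Y$. Let $\Pi'$ be the face of $\Pi$ on which the coordinates with $\theta^0_v=\pm1$ are fixed. Every point of $\Pi'$ satisfies (a) and (b). Choose $\theta\in\Pi'$ maximising
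\[
G(\theta)=\log\det S^++\log\det S^--\sum_H\omega_v\theta_v^2,
\qquad
S^\pm=\sum_HX_v+\sum_Y(1\pm\theta_v)^{1+\alpha}X_v .
\]
At $\theta^0$, Bernoulli's inequality gives $S^\pm\succeq I$. Hence $G(\theta)\ge0$. We also have $S^\pm\preceq4I$ and $\tr S^\pm\le r-\tau+2^\alpha\tau\le r+\alpha\tau$. Writing $\psi(\lambda)=\lambda-1-\log\lambda\ge0$, we obtain
\begin{equation}\label{eq:small}
\tr\psi(S^+)+\tr\psi(S^-)+\sum_H\omega_v\theta_v^2\le2\alpha\tau.
\end{equation}

\head{There are few new hubs.}
Let $J=\{v\in Y:|\theta_v|<1\}$. We claim that
\begin{equation}\label{eq:J}
\beta|J|\le\tau/8+1.
\end{equation}
For $v\in Y$ put $N_v^\pm=(1\pm\theta_v)^{1+\alpha}(S^\pm)^{-1/2}X_v(S^\pm)^{-1/2}$ and $\sigma_v^\pm=\tr N^\pm_v$. Let $X_H=\sum_HX_v$ and $X_Y=I-X_H$. Since $S^\pm\preceq X_H+4X_Y$,
\[
\sum_Y\sigma_v^\pm=r-\tr\big((S^\pm)^{-1}X_H\big)\le\tr\big((X_H+4X_Y)^{-1}4X_Y\big)\le4\tau.
\]
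So the set $J'=\{v\in J:\sigma_v^+,\sigma_v^-\le\alpha/32\}$ misses at most $256\tau/\alpha$ elements of $J$.

Let $H_0=\{v\in H:|\theta_v|<1/2\}$ and $X_0=\sum_{H_0}X_v$. By~\eqref{eq:small}, $\tr(I-X_0)\le\tau+8\alpha\tau\le2\tau$. Hence the span $W$ of the eigenvectors of $X_0$ with eigenvalue at least $1/2$ has codimension at most $4\tau$.

Consider $\eta\in\R^{J'}$ such that $e=\sum_{J'}\eta_vz_v$ lies in $W$, and let $f\in W$ solve $X_0f=e$. Extend $\eta$ by $\eta_v=-\langle y_v,f\rangle$ on $H_0$ and by zero elsewhere. Then $\sum_v\eta_vz_v=0$ and $\sum_H\omega_v\eta_v^2=f^TX_0f\le2|e|^2$. If $\eta$ also satisfies the five scalar equations of $\Pi$, we can move from $\theta$ in both directions $\pm\eta$ within $\Pi'$. These directions form a subspace of $\R^{J'}$ of codimension at most $4\tau+5$.

The second derivative of $G$ in such a direction is at least $\alpha\sum_{J'}d_v\eta_v^2-B(\eta)$, where
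\[
d_v=\sum_\pm\frac{\sigma_v^\pm}{(1\pm\theta_v)^2},
\qquad
B(\eta)=4\sum_\pm\Big\|\sum_{J'}\frac{\eta_vN_v^\pm}{1\pm\theta_v}\Big\|_\Fr^2+4\Big|\sum_{J'}\eta_vz_v\Big|^2.
\]
As $S^\pm\preceq4I$ and one of $1\pm\theta_v$ is at most $1$, we have $d_v\ge\omega_v/4>0$. The form $B$ is positive semidefinite on $\R^{J'}$, and its diagonal entry at $v$ is at most
\[
(\alpha/8)d_v+8\beta\omega_v\le(\alpha/4)d_v.
\]
In the coordinates $\sqrt{d_v}\,\eta_v$, at least half of its eigenvalues are therefore at most $\alpha/2$. So $\alpha\sum d_v\eta_v^2-B(\eta)$ is positive definite on a subspace of dimension at least $|J'|/2$. Maximality of $\theta$ forces $|J'|/2\le4\tau+5$. Thus $|J|\le(256/\alpha+8)\tau+10$, which gives~\eqref{eq:J}.

\head{The determinants barely decrease.}
Fix a sign, and put $X=\sum_v(1\pm\theta_v)X_v$ and $S=S^\pm$. Then $\tr X=r$ and $X\succeq S/2$. Since $\psi(\lambda)\ge(\lambda-1)^2/8$ on $(0,4]$, \eqref{eq:small} gives $\|S-I\|_\Fr^2\le16\alpha\tau$.

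Write $X-S=\sum_vc_vX_v$, where $c_v=\pm\theta_v$ on $H$ and $|c_v|\le2\alpha$ on $Y$. Using $\tr(X_uX_v)\ge0$ and $\sum_vX_v=I$,
\[
\|X-S\|_\Fr^2\le\sum_{u,v}\frac{c_u^2+c_v^2}{2}\tr(X_uX_v)=\sum_v\omega_vc_v^2\le4\alpha\tau.
\]
Hence $\|X-I\|_\Fr^2\le36\alpha\tau$.

Whenever $\lambda'\ge\lambda/2>0$, we have $\psi(\lambda')\le4(\lambda'-1)^2+\psi(\lambda)$. For $\lambda'\ge1/4$ this follows from $\psi(\lambda')\le(\lambda'-1)^2/\lambda'$. For $\lambda'<1/4$ it follows from $\psi(\lambda')\le\log2-\log\lambda\le2+\psi(\lambda)$. Applying it to the ordered eigenvalues of $X$ and $S$ yields
\[
-\log\det X=\tr\psi(X)\le146\alpha\tau\le\tau/8.
\]

Finally, evaluate the potential of $Z^\pm$ at the same vectors $y_v$. The penalty on $Y^\pm$ is $\frac12\sum_{Y^\pm}\omega_v\le\frac14\sum_Y(1\pm\theta_v)\omega_v=\tau/4$. So $\Psi(Z^\pm)\ge-\tau/8-\tau/4-\beta|H|-\beta|J|$, and (c) follows from~\eqref{eq:psi} and~\eqref{eq:J}.
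\end{proof}

The splits in Sec.~\ref{sec:main} will leave small errors. We remove them by adjusting $r$ well-conditioned vectors, called \emph{anchors}. The vectors will be sorted by size into levels $0,\dots,L$. We need to fix in advance how many anchors each level supplies, and to choose the anchors later, one at a time. The following quantity guides the choices.

For positive semidefinite $r\times r$ matrices $N_1,\dots,N_r$, take independent, finitely supported random vectors $U_i$ with $\Ex\,U_iU_i^T=N_i$. Put $\rho=1/(3r^2(L+1))$ and
\[
\Delta_s=\Ex\det\Big(sI+\sum_iU_iU_i^T\Big),\qquad Q(N_1,\dots,N_r)=\Delta_0/\Delta_\rho\in[0,1].
\]
With $K^i_s=sI+\sum_{h\ne i}U_hU_h^T$, the rank-one update formula gives
\begin{equation}\label{eq:affine}
\Delta_s=\Ex\det K_s^i+\tr(N_i\,\Ex\adj K^i_s).
\end{equation}
So $\Delta_s$ depends only on the matrices $N_i$. It is symmetric in them and affine in each.

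\begin{lemma}[{\sc Anchoring}]\label{lem:anchor}\leavevmode
\begin{enumerate}
\item[(a)] If $M_0,\dots,M_L\succeq0$ and $\sum_jM_j\succeq I/(3r)$, then $Q(M_{j_1},\dots,M_{j_r})\ge1/3$ for some $j_1\le\dots\le j_r$.
\item[(b)] If $Q(N_1,\dots,N_r)\ge1/4$, then $\sum_iN_i\succeq\frac{\rho}{4r}I$.
\item[(c)] Suppose $Q(N_1,\dots,N_r)\ge1/4$. Let $N'=\sum_vc_vu_vu_v^T$ be a finite sum with $c_v\ge0$, $\sum_vc_v\le1$ and $\|N'-N_i\|\le\rho/(24r^2)$. Then replacing $N_i$ by a suitable $u_vu_v^T$ decreases $Q$ by at most $1/(12r)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The average $\Sigma$ of the $M_j$ satisfies $\Sigma\succeq r\rho I$. The average of $\Delta_s(M_{j_1},\dots,M_{j_r})$ over all index sequences is $\Delta_s(\Sigma,\dots,\Sigma)$. By the Cauchy--Binet formula this equals $\sum_{k}s^k\frac{r!}{k!}\mathrm{e}_{r-k}(\Sigma)$, where $\mathrm{e}_h$ is the sum of the principal $h\times h$ minors. For $s=0$ the value is $r!\det\Sigma$. For $s=\rho$ it is at most $r!\det(\Sigma+\rho I)\le3\,r!\det\Sigma$. So some sequence has $Q\ge1/3$, and we may sort it.

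(b) Comparing eigenvalues gives
\begin{equation}\label{eq:adj}
\|\adj K^i_0\|\le\|\adj K^i_\rho\|\le\det K^i_\rho/\rho.
\end{equation}
Let $y$ be a unit vector. Complete it to an orthonormal basis and expand $\det(U_1,\dots,U_r)$ along the row of $y$. By Cauchy--Schwarz,
\[
\det(U_1,\dots,U_r)^2\le r\sum_i\langle y,U_i\rangle^2\;y^T(\adj K_0^i)y.
\]
Independence, \eqref{eq:adj} and $\Ex\det K_\rho^i\le\Delta_\rho$ give $\Delta_0\le(r/\rho)\Delta_\rho\sum_iy^TN_iy$.

(c) By~\eqref{eq:affine} and~\eqref{eq:adj}, replacing $N_i$ by $N'$ changes each of $\Delta_0,\Delta_\rho$ by at most $\Ex\det K^i_\rho/(24r)$. Both values of $\Delta_\rho$ are at least $\Ex\det K_\rho^i$, so $Q$ changes by at most $1/(12r)$. The pair $(\Delta_0,\Delta_\rho)$ at $N'$ is a convex combination of the pairs at the matrices $u_vu_v^T$ and at the zero matrix. At the zero matrix, $\Delta_0=0$. Hence some $u_vu_v^T$ gives a ratio at least as large as $N'$ does.
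\end{proof}

\section{Path-width bounded by the rank}\label{sec:main}

We now construct a schedule by repeatedly halving the time interval $[0,1]$. Nearly parallel vectors are first merged into clusters, so that $O(r\log(r+1))$ successive halvings suffice. Clusters that are large compared with the current interval are distributed by Lemma~\ref{lem:split}. Smaller clusters are distributed by rounding, and the anchors make each split exact.

\begin{lemma}\label{lem:main}
A family of rank $r\ge1$ has a schedule of width $O(r\log(r+1))$.
\end{lemma}
\begin{proof}
Zero vectors can have steps of their own, so assume that the vectors are non-zero and span $\R^r$. Apply a linear map of determinant $1$ that minimises their total length. Stationarity says that $\sum aa^T/|a|$, summed over the family, is then a multiple of $I$; this is the position of Lewis~\cite{Lewis}. After scaling,
\[
\sum|a|=\frac12,\qquad\sum\frac{aa^T}{|a|}=\frac{I}{2r}.
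\]
For a positive integer $q$, set
\[
P=2^q,\quad\delta=P^{-5},\quad\varepsilon=P^{-1/2},\quad L=6r+3,\quad D=(L+6r)q+1.
\]
We write $x\lesssim y$ if $|x|\le(2rq)^cy$ for an absolute constant $c$. In particular $L,D,1/\rho\lesssim1$. The exponents $c$ will not grow during the recursion, because every split starts from the same explicit invariants. We can therefore fix $q=O(\log(r+1))$ so large that $P^{1/2}$ exceeds all the factors $(2rq)^c$ that occur. Then $x\lesssim y/P$ implies $|x|\le\varepsilon y$, and we may assume $LD\varepsilon\le\rho/(24r^2)$.

\head{Clusters and cuts.}
Partition the unit sphere into at most $(1+4/\delta)^r\le P^{6r}$ sets of diameter at most $\delta$. A \emph{cluster} consists of the vectors whose directions lie in one of these sets. From now on $v$ denotes a non-empty cluster, and $w_v$ its total length. Concatenate its vectors into a polygonal curve $\gamma_v:[0,w_v]\to\R^r$, starting at $0$ and parametrised by length. Put $u_v=\gamma_v(w_v)/w_v$. Then $0<|u_v|\le1$, and $|\gamma_v'-u_v|\le\delta$ on every segment. Extend $\gamma_v$ to $\R$ with derivative $u_v$.

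A cluster has \emph{level} $0$ if $w_v>P^{-2}$. It has level $j$, for $1\le j\le L$, if $P^{-j-2}<w_v\le P^{-j-1}$. The remaining clusters have total length at most $P^{6r}P^{-L-2}=\delta$. We concatenate their vectors into one curve $\gamma_*:[0,1]\to\R^r$, starting at $0$ and of speed at most $\delta$, and no longer count them as clusters.

A \emph{cut at time $t$} is a point $\pi\in\prod_v[0,w_v]$ with
\[
\gamma_*(t)+\sum_v\gamma_v(\pi_v)=0.
\]
It \emph{breaks} $v$ if $0<\pi_v<w_v$. The points $0$ and $(w_v)_v$ are cuts at times $0$ and $1$. We will join them by a continuous non-decreasing path of cuts.

Let $M_j$ be the sum of $w_vu_vu_v^T$ over the clusters of level $j$. Then $\sum_jM_j\succeq(\frac1{2r}-2\delta)I\succeq I/(3r)$. Fix $j_1\le\dots\le j_r$ by Lemma~\ref{lem:anchor}(a). Let $k_j$ be the number of occurrences of $j$ in this sequence. Put $\kappa_j=k_{j-1}+2k_j$, so that $\sum_j\kappa_j\le3r$. A sequence $v_1,\dots,v_i$ of clusters of levels $j_1,\dots,j_i$ is \emph{good} if, for all $h\le i$,
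\[
Q\big(u_{v_1}u_{v_1}^T,\dots,u_{v_h}u_{v_h}^T,M_{j_{h+1}},\dots,M_{j_r}\big)\ge\frac13-\frac h{12r}.
\]
Its members are distinct, since $Q>0$.

\head{Nodes and invariants.}
A \emph{node} of depth $d\le D$ is a dyadic interval $[t,t+\ell]$, where $\ell=2^{-d}$, with cuts $\pi\le\pi'$ at its two ends. Put $\mu=\pi'-\pi$ and $p=\lfloor d/q\rfloor$, so that
\[
P^{-p-1}<\ell\le P^{-p}.
\]
A cluster is \emph{whole} in the node if $\mu_v=w_v$.

Each node carries a configuration with vectors $z_v=g_vu_v$, as follows.
\begin{itemize}
\item The set $Y$ consists of the whole clusters of level at most $p+2$, with $g_v=w_v/\ell$.
\item Some clusters of level at most $p+2$ that are not whole are hubs, with $0<g_v\le\mu_v/\ell$.
\item There are $r$ further \emph{dummy} hubs. Their vectors $u_v$ are the standard basis, and their positive weights $g_v$ sum to $r\delta$.
\end{itemize}
For clusters outside the configuration put $g_v=0$. The \emph{slack} of a cluster is $\mu_v-g_v\ell$. We maintain three invariants.
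\begin{enumerate}
\item[(I1)] $\sum_v\mu_v\le(\frac12+d\varepsilon)\ell$. If $jq\ge d$, the sum of $(w_v/\ell)u_vu_v^T$ over the whole clusters of level $j$ is within $d\varepsilon$ of $M_j$ in operator norm.
\item[(I2)] Clusters $v_i$, called \emph{anchors}, have been chosen for the indices $i$ with $j_iq<d$. They form a good sequence, are not whole, and each has slack at least $(\frac12-d\varepsilon)P^{-2}\ell$.
\item[(I3)] If $(j-3)q\ge d$, each of $\pi,\pi'$ breaks at most $\kappa_j$ clusters of level $j$, and no cluster of level $j$ is broken by both.
\end{enumerate}
They hold at the root, where the only hubs are the dummies, each of weight $\delta$. By (I1), $\sum_v\mu_v\le\ell$. Subtracting the equations of the two cuts therefore gives
\begin{equation}\label{eq:balance}
\Big|\sum_v\mu_vu_v\Big|\le2\delta\ell.
\end{equation}
Given a node of depth $d<D$, we construct in four steps a cut $\pi+\xi$ at time $t+\ell/2$, with $0\le\xi\le\mu$.

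\head{Step 1: complete the anchors.}
Extend the anchors to a good sequence $v_1,\dots,v_r$, using whole clusters. This is possible by (I1) and Lemma~\ref{lem:anchor}(c), with $c_v=w_v/\ell$. If a new anchor belongs to $Y$, make it a hub and halve $g_v$. Each new anchor now has slack at least $w_v/2$, and each old one has slack at least $P^{-p-3}/4$. Hence
\begin{equation}\label{eq:slack}
\text{for $i\ge p+1$, every anchor of level at most $i$ has slack at least $P^{-i-2}/4$.}
\end{equation}
For $j\ge p+3$, let $R_j$ be the set of whole clusters of level $j$ that are not anchors. Write $R_{>i}=\bigcup_{j>i}R_j$. The slack of a cluster $v\in R_j$ is $w_v$.

\head{Step 2: split approximately.}
Apply Lemma~\ref{lem:split}. The three forms are $\sum_Y\theta_v$, the sum of $g_v\theta_v$ over the dummies, and the same sum over the clusters of the configuration. The $K=2r^2$ further forms are the entries of $\sum\theta_vw_vu_vu_v^T$, taken over the members of $Y$ of level $p+1$ and, separately, of level $p+2$. For the clusters of the configuration put
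\[
\xi_v=\mu_v/2+\theta_vg_v\ell/2.
\]
For a cluster of level at least $p+4$, put $\xi_v=\mu_v$ if $\pi$ breaks it, and $\xi_v=0$ if $\pi'$ breaks it. By (I3) this rule is unambiguous, it leaves these clusters unbroken at $\pi+\xi$, and it concerns at most $6r$ clusters. Each of them has length at most $P^{-p-5}$. For all other clusters put $\xi_v=\mu_v/2$.

For $i\ge p+2$, we measure the error with the curves of $R_{>i}$ replaced by their chords:
\[
E_i(\xi)=\gamma_*(t+\ell/2)+\sum_{v\notin R_{>i}}\gamma_v(\pi_v+\xi_v)+\sum_{v\in R_{>i}}\xi_vu_v.
\]
Since $\pi$ is a cut, $E_{p+2}(\xi)$ is within $2\delta\ell$ of $\sum_v\xi_vu_v$. By Lemma~\ref{lem:split}(a), the sum of $\theta_vz_v$ over the clusters is minus the sum over the dummies, so its norm is at most $r\delta$. Together with~\eqref{eq:balance} and $\delta\ell\le P^{-p-5}$, this gives
\begin{equation}\label{eq:first}
E_{p+2}(\xi)\lesssim P^{-p-5}.
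\end{equation}

\head{Step 3: correct the error.}
For $i\ge p+2$, let $c^i_v=1$ for the anchors of level at most $i$, let $c^i_v=w_v/\ell$ on $R_{>i}$, and let $c^i_v=0$ elsewhere. Put $\Gamma_i=\sum_vc^i_vu_vu_v^T$. Apply Lemma~\ref{lem:anchor}(b) to the prefix of the good sequence formed by the anchors of level at most $i$. Each $M_j$ with $j>i$ occurs there at most $r$ times. Moreover $w_v/\ell\le P^{-3}$ for anchors of level above $i$. So (I1) gives
\[
\Gamma_i\succeq\Big(\frac\rho{4r^2}-LD\varepsilon-rP^{-3}\Big)I\succeq\frac{\rho}{8r^2}I.
\]
Define a linear map $T_i$ by $(T_ie)_v=c_v^i\langle u_v,\Gamma_i^{-1}e\rangle$ for $e\in\R^r$. Then
\begin{equation}\label{eq:T}
\sum_v(T_ie)_vu_v=e,\qquad(T_ie)_v\lesssim c^i_v|e|.
\end{equation}

Call a change of $\xi$ \emph{small} if it moves each coordinate by an amount $\lesssim\text{slack}/P$, with slacks as they were after Step~1. We claim:
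\begin{quote}
$(*)$ If $E_i(\xi)\lesssim P^{-i-3}$, then a small change of $\xi$, supported on $R_{>i}$ and the anchors of level at most $i$, makes $E_i(\xi)=0$.
\end{quote}
Indeed, by~\eqref{eq:T} the map $e\mapsto e+E_i(\xi-T_ie)$ has Lipschitz constant $\lesssim\delta$, hence at most $1/2$. Its fixed point satisfies $E_i(\xi-T_ie)=0$ and $|e|\le2|E_i(\xi)|$. The change is small on the anchors by~\eqref{eq:slack}. It is small on $R_{>i}$ because $P^{-i-3}\le\ell/P$.

Using~\eqref{eq:first}, apply $(*)$ with $i=p+2$.

\head{Step 4: round the remaining levels.}
Take $j=p+3,\dots,L$ in turn; this range may be empty. At the start of stage $j$ we have $E_{j-1}(\xi)=0$. The coordinates in $R_j$ have moved from $w_v/2$ by at most $2L+1$ small changes, so they lie in $[0,w_v]$.

First round these coordinates while preserving $\sum\xi_v$, $\sum\xi_vu_v$ and $\sum\xi_vu_vu_v^T$ over $R_j$. At most $r^2+r+1$ of them remain fractional.

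Next round those that remain, under different equations. If $e$ denotes the resulting change of $\sum_{R_j}\xi_vu_v$, we require only that $(T_je)_v=0$ for the anchors $v$ of levels $j-1$ and $j$. This leaves at most $k_{j-1}+k_j$ fractional coordinates in $R_j$, and $e\lesssim P^{-j-1}$.

Now subtract $T_je$ from $\xi$. The only anchors that move have level at most $j-2$, and by~\eqref{eq:slack} they have slack at least $P^{-j}/4$. Also $P^{-j-1}\le\ell/P$. So this change is small. By~\eqref{eq:T} it cancels $e$ along the chords. The only error left in $E_j$ comes from the differences between curves and chords, on the fractional clusters of $R_j$ and on the anchor movements just made. Hence $E_j(\xi)\lesssim\delta P^{-j-1}\le P^{-j-3}$. An application of $(*)$ gives $E_j(\xi)=0$ and ends the stage.

\head{The children satisfy the invariants.}
There were at most $2L+1$ small changes, so their sum is small as well. In particular, each anchor has moved by at most $\varepsilon/2$ times its slack since Step~2. Thus $0\le\xi\le\mu$. No chords remain in the last equation $E_i(\xi)=0$, so $\pi+\xi$ is a cut.

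Give the left child the configuration $Z^+$ and the right child $Z^-$. If $p$ increases, add the whole clusters of level $p+3$ to the set $Y$ of each child. The total weight of the dummies is preserved. A hub that is not an anchor has half of its former slack in each child. An anchor has at least $(1-\varepsilon)/2$ times its former slack in each child, and so is whole in neither. The children inherit the anchors of levels $j$ with $jq\le d$. If $jq=d$, such an anchor was new and had slack at least $P^{-j-2}/2=P^{-2}\ell/2$. This proves (I2).

The choice of forms in Step~2 and the bounds on the other changes give $\sum_v(\xi_v-\mu_v/2)\lesssim\ell/P$. This proves the first part of (I1). The second part concerns levels $j\ge p+1$, whose clusters have length at most $\ell/P$. For each such level, the sum of $w_vu_vu_v^T$ over the whole clusters of a child differs by $\lesssim\ell/P$ in norm from half the sum in the parent. For $j\le p+2$ this follows from Lemma~\ref{lem:split}(b). For $j\ge p+3$ it follows from the smallness of the changes and the first rounding in Step~4. In both cases there are only $O(r^2)$ exceptional clusters, anchors included. Dividing by $\ell/2$ proves (I1).

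Finally, (I3) for the children concerns levels $j\ge p+4$. At such a level the new cut breaks only the $k_j$ anchors and at most $k_{j-1}+k_j$ members of $R_j$. All of these were whole in the parent. This proves (I3).

\head{Counting clusters at a leaf.}
Fix a node of depth $D$. Call a cluster \emph{live} if $\pi'_v>0$ and $\pi_v<w_v$. We show that $O(rq)$ clusters are live.

First we count hubs. At the root, the dummies alone give $\Psi\ge r\log\delta-\beta r$. On the way to the leaf, Step~2 loses at most $D$ in total. Step~1 loses at most $1$ for each new anchor taken from $Y$. For level $j$ this happens only at depths between $(j-2)q$ and $jq$, hence at most $(2q+1)r$ times over all levels. So $\Psi\ge-O(rq)$ at the leaf. On the other hand $\sum_v|z_v|\le1+r\delta\le2$, so $\Psi\le r\log2-\beta|H|$. Therefore $|H|=O(rq)$.

From depth $Lq$ on, all whole clusters belong to $Y$, and $\sum_Y\theta_v=0$ gives $|Y^\pm|\le|Y|/2$. There are at most $2^{6rq}$ clusters, so none is whole in the leaf. Each live cluster was thus whole in some ancestor and was broken by the middle cut of that ancestor.

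Let $j$ be the level of the cluster, and let $p$ refer to that ancestor. If $j\le p+2$, the cluster became a hub and is still one. The case $j=p+3$ arises for at most $q$ ancestors, each contributing at most $\kappa_j$ clusters. If $j\ge p+4$, the cluster is live but not whole in the ancestor of depth $(j-3)q$, so it is broken at an end of that node. By (I3) there are at most $2\kappa_j$ such clusters. In total, at most $|H|+3(q+2)r=O(rq)$ clusters are live.

\head{Scheduling a leaf.}
In a leaf all $r$ anchors are inherited, and each has $\mu_v\ge P^{-2}\ell/4$. Define $T$ as in Step~3, using these anchors alone. By Lemma~\ref{lem:anchor}(b) it satisfies~\eqref{eq:T}. For $s\in[0,1]$, consider the map
\[
e\longmapsto e+\gamma_*(t+s\ell)+\sum_v\gamma_v\big(\pi_v+s\mu_v-(Te)_v\big).
\]
It is $\frac12$-Lipschitz in $e$ and, by~\eqref{eq:balance}, $4\delta\ell$-Lipschitz in $s$. Its unique fixed point $e(s)$ is therefore $8\delta\ell$-Lipschitz, with $e(0)=e(1)=0$. For each anchor, $(Te(s))_v$ has Lipschitz constant $\lesssim P^{-5}\ell$, which is less than $\mu_v$. So $\pi+s\mu-Te(s)$ is a continuous non-decreasing path of cuts from $\pi$ to $\pi'$.

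Concatenate these paths over all leaves. Subdivide each leaf into finitely many time intervals, so short that in each of them every curve advances by less than the length of the shortest vector of the family. For each interval, make a step that uses the traversed fraction of every vector. The step sums to zero because it lies between two cuts, and the fractions of each vector add up to $1$. At each step, at most two vectors are open in each live cluster, at most two on $\gamma_*$, and none elsewhere. The width is $O(rq)=O(r\log(r+1))$.
\end{proof}

Proposition~\ref{prop:graph} and Lemmas~\ref{lem:n}, \ref{lem:quad} and~\ref{lem:main} now give the main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $A\vec{x}=\vec{b}$ be an ILP instance with $n$ variables, and let $r$ be the rank of $A$. Every non-negative integer solution is represented by a graph in $\GG$ of path-width at most
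\[
\min\{\,n,\ r(r+1),\ C\,r\log(r+1)\,\}.
\]
\end{theorem}

In particular, to decide feasibility, the first-order formula of~\cite{EHIP} for $\GG$ need only be tested for satisfiability on graphs of this path-width. The next proposition limits any further improvement, even if only one solution has to be represented.

\begin{proposition}\label{prop:lower}
For every $n\ge1$ there is a feasible instance with $n$ variables, $n$ constraints and rank $n$, such that every graph in $\GG$ has path-width $n$.
\end{proposition}
\begin{proof}
Take the constraints $i\,x_i-\sum_{1\le k<i}x_k=1$ for $1\le i\le n$. The system is triangular, and its only solution is $(1,\dots,1)$. So there is one vertex for each label $0,\dots,n$. In constraint $i$, vertex $i$ has coordinate $i$, the vertices $0,\dots,i-1$ have coordinate $-1$, and the others have coordinate $0$. Hence vertex $i$ is joined to all earlier vertices, and the graph is $K_{n+1}$.
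\end{proof}

\begin{corollary}
For $k\ge1$, the least path-width that suffices to represent every solution of every instance with $k$ variables is exactly $k$. For instances of rank $k$, and for instances with $k$ constraints, it lies between $k$ and $C\,k\log(k+1)$.
\end{corollary}

\section{Conclusion}\label{sec:concl}

We have determined the worst-case path-width of ILP solutions exactly as a function of the number of variables, and up to a logarithmic factor as a function of the rank. We do not know whether $O(r)$ is achievable. In our proof the logarithm enters through the range of the potential, the depth of the recursion and the count of anchors, so removing it seems to need a new idea. We have not tried to optimise the constant $C$, and for small ranks the bound $r(r+1)$ is the useful one. Finally, all our constructions start from a given solution. They bound the width of its representation, and do not by themselves give a faster algorithm for feasibility.

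\end{document}
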